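# Supremal Entropy of Controllable and Observable Sublanguages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial observation a specification generally has no supremal controllable and observable sublanguage. The standard substitutes, supremal relatively observable sublanguages and maximal sublanguages, can be finite when other solutions grow exponentially. We compare solutions instead by *entropy*, the exponential growth rate of the closed-loop behavior. For a finite-state plant, a regular specification and a single supervisor, we prove that whenever a nonblocking solution exists there is one of largest entropy, and that this entropy is computable to any precision. We also synthesize a finite-state nonblocking supervisor whose entropy is within $\varepsilon$ of the supremum over all regular solutions. For prefix-closed specifications that supremum equals the overall maximum. Over a fixed alphabet both computations take time $(2/\varepsilon)^{O(n)}$, where $n$ is the state size of the product of plant and specification. The exponent is optimal up to a constant factor, since $\varepsilon$-optimal supervisors may need $(1/\varepsilon)^{\Omega(n)}$ states as $\varepsilon\to0$. Finally, it is undecidable whether the supremal relatively observable and controllable sublanguage has exactly the largest entropy.

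## I. Introduction

A supervisor that sees only some events of a plant can synthesize a nonempty language exactly when that language is controllable and observable [1]–[3]. Observability is not closed under union, so a specification generally has no largest such sublanguage. The designer faces many incomparable solutions and would like to know how much behavior can be retained.

Two remedies have been developed. The first strengthens observability until a supremal element exists. It led to normality [2], [3], to the condition of Takai and Ushio [4], and to the relative observability of Cai, Zhang and Wonham [5], whose supremal sublanguage has exponential state size at worst and is effectively computable [6], [7]. The second looks for a solution that is maximal under inclusion; Yin and Lafortune [8] treat the nonblocking case. Neither remedy says how its output compares with the solutions it does not contain. The gains reported in [5] are measured on examples, and its authors have doubted the practical value of maximality alone [9, footnote 1]. Both remedies can in fact return three strings when exponentially many are achievable (Proposition 1).

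In this paper we compare all solutions by their *entropy* [10], the exponential rate at which the number of permitted strings grows with their length. Entropy is monotone under inclusion, depends only on the language, and needs no costs or probabilities. For a finite-state plant and a regular specification that admits a solution, let $h_{\max}$ and $h_{\rm reg}$ be the suprema of entropy over all solutions and over regular solutions. We prove that $h_{\max}$ is attained, possibly with infinite memory, and that $h_{\rm reg}=h_{\max}$ for prefix-closed specifications. In general the two can differ.

We then design an algorithm that computes both numbers to within $\varepsilon$, together with a finite-state nonblocking supervisor of entropy at least $h_{\rm reg}-\varepsilon$ (Theorem 1). Unobservable cycles and unobservable controllable events are allowed. For fixed alphabet and $\varepsilon$, the running time is $2^{O(n)}$ in the state size $n$ of the product of plant and specification. Thus a guarantee against every finite-state supervisor is available in singly exponential time, like the supremal normal sublanguage. Examples show that the exponent of $1/\varepsilon$ cannot be improved beyond a constant factor (Theorem 2), and that exact optimality is undecidable (Theorem 3).

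There are two difficulties. First, a good decision depends on *how many* strings lead to each state of the current estimate, and these counts are unbounded. Second, the decisions needed to keep one state nonblocking may destroy the growth from another state that looks the same. We handle the first by an approximate dynamic program, and the second by identifying the components in which growth and nonblocking are compatible.

We note that supervisors have been compared numerically before, through costs [11] and language measures [12], [13]. Those criteria use designer-supplied weights and are not growth rates. Entropy is the payoff in the games of Asarin et al. [14], whose players observe the whole history. When there is a single observable event and no blocking, our problem contains the joint spectral radius of nonnegative integer matrices [15]. That quantity is approximable [15], [16] but cannot be compared exactly with a threshold [17]; a two-player extension is studied in [18]. These models follow a single matrix product, whereas a supervisor adapts to a tree of observations whose contributions add up, subject to a nonblocking constraint. To our knowledge, entropy maximization has not been solved in this setting.

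We borrow several tools. The graph of admissible decisions is a variant of the structure in [8], and its decomposition is modeled on end components [19]. Value vectors and incremental pruning come from partially observed Markov decision processes [20], [21]. Closing a long path into a cycle and approximating a convex body by few vectors are familiar from the joint spectral radius [15], [16].

Section II defines the supremal entropies. Section III gives a generator-based test for growth within one component. Section IV combines the test with nonblocking control and proves the main theorem. Section V presents the limiting examples, and Section VI concludes.

## II. Entropy of Controlled Behavior

The plant is a nonblocking finite generator $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$ with $|\Sigma|\ge2$, closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$. We write $\delta(q,\sigma)!$ when the transition is defined, and $\overline L$ for the prefix closure of $L$. The uncontrollable events form $\Sigma_u$, the observable events form $\Sigma_o$, and $P:\Sigma^*\to\Sigma_o^*$ is the natural projection.

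The specification is a nonempty language $K\subseteq L_m(\mathbf G)$, given by a trim finite generator $\mathbf K=(Y,\Sigma,\eta,y_0,Y_m)$ with $n:=|Y|$. As in [5], we assume that the state $y$ reached by a string determines the plant state $q(y)$. Replacing $\mathbf K$ by $\mathbf K\|\mathbf G$ always achieves this.

**Definition 1.** A nonempty $K'\subseteq K$ is a *solution* if it is controllable, i.e. $\overline{K'}\Sigma_u\cap L(\mathbf G)\subseteq\overline{K'}$, and observable, i.e. for all $s,s'$ with $Ps=Ps'$ and all $\sigma\in\Sigma$,

$$s\sigma\in\overline{K'},\ s'\in\overline{K'},\ s'\sigma\in L(\mathbf G)\ \Rightarrow\ s'\sigma\in\overline{K'},\tag{1}$$

$$s\in K',\ s'\in\overline{K'}\cap L_m(\mathbf G)\ \Rightarrow\ s'\in K'.\tag{2}$$

Relative observability with ambient $\overline K$ [5] results from replacing $s'\in\overline{K'}$ by $s'\in\overline K$ in both premises. We write $K^\uparrow$ for the supremal controllable sublanguage of $K$ with this property.

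A *supervisor* is a map $V:\Sigma_o^*\to\Gamma:=\{\gamma\mid\Sigma_u\subseteq\gamma\subseteq\Sigma\}$, with the usual closed-loop language $L(V/\mathbf G)$. It is *finite-state* if it is computed by a finite automaton with outputs that reads the observation. It is *safe* if $L(V/\mathbf G)\subseteq\overline K$. Let $K_V$ consist of those $s\in L(V/\mathbf G)\cap K$ all of whose lookalikes in $L(V/\mathbf G)\cap L_m(\mathbf G)$ belong to $K$. We call $V$ *admissible* if it is safe and nonblocking, i.e. $\overline{K_V}=L(V/\mathbf G)$.

The next lemma restates the basic theorem of [2].

**Lemma 1.** The closures of solutions are exactly the languages $L(V/\mathbf G)$ with $V$ admissible. The closures of regular solutions are exactly those with $V$ admissible and finite-state.

*Proof.* Given a solution $K'$, let $V(t)=\Sigma_u\cup\{\sigma\mid s\sigma\in\overline{K'}\text{ for some }s\text{ with }Ps=t\}$. Controllability and (1) give $L(V/\mathbf G)=\overline{K'}$ by induction on length, and (2) gives $K'\subseteq K_V$. Conversely, if $V$ is admissible, then $K_V$ is controllable and satisfies (1) because decisions depend only on the observation. It satisfies (2) by its definition. In both directions the subset construction preserves finiteness. □

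**Definition 2.** The *entropy* of a nonempty language $L$ is

$$h(L):=\limsup_{k\to\infty}\frac1k\log\big|\{s\in\overline L:\ |s|\le k\}\big|,$$

with natural logarithm. The entropy of $V$ is $h(L(V/\mathbf G))$. If a solution exists, set

$$h_{\max}:=\sup\{h(K')\mid K'\text{ a solution}\},\qquad h_{\rm reg}:=\sup\{h(K')\mid K'\text{ a regular solution}\}.$$

We will see that a regular solution exists whenever any solution does. Thus $0\le h_{\rm reg}\le h_{\max}\le\log|\Sigma|$.

For $0<z\le1$ define the *weight* $\|L\|_z:=\sum_{s\in L}z^{|s|}$. For nonempty prefix-closed $L$,

$$\|L\|_z<\infty\ \Rightarrow\ h(L)\le-\log z,\qquad \|L\|_z=\infty\ \Rightarrow\ h(L)\ge-\log z.\tag{3}$$

The following shows why a new method is needed.

**Proposition 1.** For each $k\ge2$ there are a plant and a prefix-closed $K$ with $h_{\rm reg}=h(K)=\log k$, for which $K^\uparrow$ has three strings and is a maximal solution. Moreover, on this plant every synthesis rule that is monotone in the specification returns a finite language for some specification that is itself a solution of entropy $\log k$.

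*Proof.* Let $\beta_1,\beta_2$ be unobservable controllable events and $\tau_1,\tau_2$ observable controllable events. Let $\Lambda$ be a set of $k$ observable uncontrollable events. Take $L_m(\mathbf G)=L(\mathbf G)=\overline{\{\beta_1,\beta_2\}\{\tau_1,\tau_2\}\Lambda^*}$, $K_i=\overline{\beta_i\tau_i\Lambda^*}$, and $K=K_1\cup K_2$. Each $K_i$ is a solution of entropy $\log k$.

Since $\beta_{3-i}\tau_i\notin K$, relative observability excludes both strings $\beta_i\tau_i$. Hence $K^\uparrow=\{\epsilon,\beta_1,\beta_2\}$. By (1), any solution whose closure contains $\beta_1$ and $\beta_2$ excludes these strings too, so $K^\uparrow$ is maximal. The output of a monotone rule on $K$ contains its outputs on $K_1$ and $K_2$, which therefore cannot both be infinite. □

The second statement covers the supremal element of every union-closed strengthening of observability that is defined without reference to the specification.

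## III. Generator-Based Computation of Growth

### A. Setting

A *node* is a pair $a=(U_a,\gamma_a)$ with $\emptyset\ne U_a\subseteq Y$ and $\gamma_a\in\Gamma$ that satisfies the following. Whenever $y\in U_a$, $\sigma\in\gamma_a$ and $\delta(q(y),\sigma)!$, we have $\eta(y,\sigma)!$, and also $\eta(y,\sigma)\in U_a$ if $\sigma$ is unobservable.

Write $[X]_\gamma$ for the set of states reachable from $X\subseteq Y$ by unobservable events of $\gamma$. Nodes of the form $([\{y_0\}]_\gamma,\gamma)$ are *initial*. An event $o\in\gamma_a\cap\Sigma_o$ is *possible* at $a$ if $\eta(U_a,o)\neq\emptyset$. The nodes of the form $([\eta(U_a,o)]_\gamma,\gamma)$ are then the *$o$-successors* of $a$.

A *point* is a pair $(a,y)$ with $y\in U_a$. It is *marked* if $y\in Y_m$ and every $y'\in U_a$ with $q(y')\in Q_m$ lies in $Y_m$.

A set $W$ of nodes determines two labeled graphs.

- The *node graph* $\mathcal A$ has an edge $a\xrightarrow{o}b$ whenever $a,b\in W$ and $b$ is an $o$-successor of $a$.
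- The *point graph* $\mathcal P$ has edges $(a,y)\xrightarrow{\sigma}(a,\eta(y,\sigma))$ for unobservable $\sigma\in\gamma_a$, and edges $(a,y)\xrightarrow{o}(b,\eta(y,o))$ for $a\xrightarrow{o}b$ in $\mathcal A$, whenever $\eta$ is defined.

A safe supervisor assigns to each observation $t\in PL(V/\mathbf G)$ the node $a(t)$ formed by its state estimate and $V(t)$. Conversely, choosing an initial node, and then a successor after each possible event, defines a safe supervisor. A string $s\in L(V/\mathbf G)$ lies in $K_V$ exactly when $(a(Ps),\eta(y_0,s))$ is marked.

Call $W$ *viable* if every event possible at a node of $W$ has a successor in $W$, and every point can reach a marked point in $\mathcal P$. Viability is closed under union, and the largest viable set is found by repeatedly deleting offending nodes. From now on, $W$ is the part of that set reachable within it from its initial nodes.

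The set $W$ is viable. It contains every node used by an admissible supervisor, because those nodes form a viable set. So there is no solution if $W=\emptyset$, and we assume $W\neq\emptyset$. Let $N\le n2^{n+|\Sigma|}$ be the number of points, and put $\ell:=n^2N+N$.

A *plan* is a finite or infinite deterministic automaton $R$ over $\Sigma_o$, with partial transition function, whose states $r$ carry nodes $a(r)\in W$. Each transition $r\xrightarrow{o}r'$ must lie over an edge $a(r)\xrightarrow{o}a(r')$ of $\mathcal A$.

The points of $R$ are the pairs $(r,y)$ with $y\in U_{a(r)}$. They inherit marking and edges from $\mathcal P$, with observable edges present only along transitions of $R$. A string is *executable* from a point if it labels a path from that point. A point $(r,y)$ is an *exit* if some observable $o\in\gamma_{a(r)}$ has $\eta(y,o)!$ while $R$ has no $o$-transition at $r$. A point *escapes* if it can reach a marked point or an exit.

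By viability, from any point some unobservable string leads to a marked point or to a point where an enabled observable event is defined. This gives the following fact.

**(P)** *A point of a plan that does not escape can follow arbitrarily many transitions of the plan.*

A *trail* is a finite path in $\mathcal A$, which we also regard as a chain-shaped plan. The trail of a path in $\mathcal P$ is obtained by dropping the unobservable edges and the $Y$-components.

**Lemma 2.** Let $R$ be a plan all of whose points escape, and let $r_0$ be a state carrying an initial node. Then some admissible supervisor permits every string executable from $(r_0,y_0)$. If $R$ is finite, the supervisor has at most $|R|+N(nN+1)$ states and is constructed in time polynomial in $|R|$, $N$ and $|\Sigma|$.

*Proof.* For each $a\in W$ we build a finite tree-shaped plan $T_a$, with root carrying $a$, in which every point at the root reaches a marked point. Start with the root alone and treat the states $y\in U_a$ in turn. By (P), the root point with state $y$ escapes in the current tree. If it escapes through an exit, attach there a successor in $W$, followed by the trail of a shortest path in $\mathcal P$ to a marked point. Each step adds at most $N$ states.

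Take the disjoint union of $R$ and all the $T_a$. Direct each missing transition on a possible event to the root of $T_b$, for some successor $b\in W$. Every point escapes from its own part, by hypothesis or by (P). It therefore reaches a marked point, either directly or through a root. The resulting plan defines the required supervisor. □

Any state of a plan can be made reachable from an initial node by prefixing a trail of length less than $N$. By (P), this preserves the property that all points escape. By the definition of successors, every point at a reachable state is then reached by some string.

Let $B_a$ be the adjacency matrix of the unobservable edges among the points of $a$, and let $\rho$ denote spectral radius. Put

$$h_{\rm uo}:=\max_{a\in W}\log\max\{1,\rho(B_a)\}.$$

Applying Lemma 2 to the one-state plan carrying $a$, prefixed by a trail, gives a finite-state admissible supervisor of entropy at least $\log\max\{1,\rho(B_a)\}$. In particular, regular solutions exist, and one of them has entropy at least $h_{\rm uo}$.

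Call $z\in(0,1]$ *subcritical* if $z\rho(B_a)<1$ for all $a\in W$. Equivalently, every $I-zB_a$ has a nonnegative inverse, which can be checked exactly for rational $z$. If $z$ is subcritical, the unobservable strings executable from a point have uniformly bounded weight. If it is not, then $h_{\rm uo}\ge-\log z$.

### B. Fair sets

A trail from $a$ *releases* $y\in U_a$ if, in the corresponding chain, the first point with state $y$ can reach a marked point, or an exit at a state other than the last. An extension of a releasing trail is again releasing. If a trail does not release $y$, then $y$ can follow it to its last state, as in (P).

**Lemma 3.** Let $r$ be a reachable state in the plan of an admissible supervisor, and let $y\in U_{a(r)}$. Every sufficiently long path of this plan from $r$ gives a trail that releases $y$.

*Proof.* Some string $v$ leads from $(r,y)$ to a marked point. Consider a path with at least $|Pv|$ transitions. If $Pv$ is a prefix of its label, then $v$ reaches a marked point within the trail. Otherwise $v$ reaches an exit of the trail at the first disagreement. □

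**Definition 3.** A set $C$ of vertices of $\mathcal A$, or of $\mathcal P$, is *fair* if

1. it induces a strongly connected subgraph (singletons are allowed), and
2. for each vertex of $C$, with node $a$, and each $y\in U_a$, some path in $C$ from that vertex has a trail that releases $y$.

For a set of points, fairness says that one string can stay in $C$ while any given lookalike string is either completed or sent onto another observation branch.

**Lemma 4.** In each of the two graphs, every fair set lies in a maximal fair set. The maximal fair sets are disjoint and computable in time polynomial in $N$ and $|\Sigma|$. At each vertex of a fair set $C$, with node $a$, there is a closed path in $C$ of length at most $\ell$ whose trail releases all of $U_a$.

*Proof.* Condition 2 is a reachability question in the product of $C$ with $Y$, the second component tracking $y$. Thus it is decidable in polynomial time, and a releasing path can be chosen of length at most $nN$.

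Start from the strongly connected components. Delete every vertex that violates condition 2 within its component, recompute the components, and repeat. No fair set is ever split or loses a vertex, and the final components are fair. This proves the first two statements.

For the third, treat the states $y\in U_a$ in turn. If the path built so far does not release $y$, then $y$ follows its trail to some state $y'$ at the last node. Append a path releasing $y'$. At the end, close the path with at most $N$ further edges. □

### C. Algorithm

For a set $E$ of points of $\mathcal P$, let $Z_E(z)$ be the supremum, over all plans and all their points lying over $E$, of the weight of the strings executable from that point along paths that stay over $E$. Put $Z_\emptyset(z)=0$. Clearly $Z_E$ is monotone in $E$.

A path in $E$ consists of at most $N$ pieces, each within one strongly connected component of $E$, joined by single events. Hence

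$$Z_C(z)<\infty\text{ for every component }C\text{ of }E\ \Rightarrow\ Z_E(z)<\infty.\tag{4}$$

Indeed, if $Z$ is the largest of the $Z_C(z)$, then $Z_E(z)\le\sum_{i=1}^N|\Sigma|^{i-1}Z^i$.

Large growth is certified by the following object.

**Definition 4.** A *pump* for $C$ at $z$ consists of

- a point $(a,y)\in C$;
- a finite acyclic plan with distinct source and sink states, both carrying $a$, the sink having no outgoing transitions;
- a prefix code $\Pi$ of strings leading from $(\text{source},y)$ to $(\text{sink},y)$, with $\|\Pi\|_z\ge2z^{-\ell}$.

Only the point and the plan need to be stored. The algorithm will either bound $Z_C(z)$ or find a pump at a slightly larger value of $z$. Its efficiency rests on a standard packing argument.

**Lemma 5.** Given a finite nonempty set $S$ of nonnegative rational column vectors in $\mathbb R^n$ and a rational $\theta\in(0,1)$, one can compute in polynomial time a subset ${\rm prune}(S)$ of size at most $(1+2/\theta)^n$ such that

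$$\max_{\alpha\in{\rm prune}(S)}\mu\alpha\ \ge\ (1-\theta)\max_{\alpha\in S}\mu\alpha\qquad\text{for every row vector }\mu\ge0 .$$

*Proof.* The case $S=\{0\}$ is trivial. Otherwise $B={\rm conv}(S\cup-S)$ is the unit ball of a norm on the span of $S$, and this norm is evaluated by linear programming. Choose greedily a maximal subset of $S$ whose pairwise distances exceed $\theta$. The translates of $(\theta/2)B$ centered at its members are disjoint and lie in $(1+\theta/2)B$. Comparing volumes gives the size bound.

Let $\alpha\in S$ maximize $\mu\alpha$. Since $\mu$ is nonnegative on $S$, we have $|\mu\xi|\le\mu\alpha$ for all $\xi\in B$. Some chosen $\alpha'$ satisfies $\alpha-\alpha'\in\theta B$, so $\mu\alpha'\ge(1-\theta)\mu\alpha$. □

Fix a strongly connected set $C$ of points and a rational subcritical $z$. For each edge $a\xrightarrow{o}b$ of $\mathcal A$, define a $Y\times Y$ matrix $M_{a,o,b}$. Its $(y,y')$ entry is the weight of the strings $uo$, with $u$ unobservable, that label a path in $C$ from $(a,y)$ to $(b,y')$. These entries are finite and rational, and are obtained by inverting a principal submatrix of $I-zB_a$. Write $e_y$ for the unit column vectors.

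**Algorithm 1.** Input $C$, a rational $\nu\in(0,1]$, and a rational subcritical $z$ with $1/(2|\Sigma|)\le z\le1/\kappa$, where $\kappa:=1+\nu$.

1. Set $\theta=\nu/(4|\Sigma|)$ and $\lambda=1-\nu/4$. Let $m$ be the least integer with $(1+\nu/2)^m\ge2n(2|\Sigma|)^{\ell+N}$.

2. For $a\in W$ set $S_0(a)=\{0\}\cup\{e_y\mid(a,y)\in C\}$.

3. For $k=0,\dots,m-1$ and $a\in W$, start with $T=\{0\}$. For each event $o$ possible at $a$, in turn, replace $T$ by
$$ {\rm prune}\big(T+\{M_{a,o,b}\,\alpha\mid a\xrightarrow{o}b,\ \alpha\in S_k(b)\}\big).$$
Set $S_{k+1}(a)=T$. For each of its vectors, record the pairs $(b,\alpha)$ from which it was formed.

4. If $\alpha_y<\lambda^m/n$ for all $(a,y)\in C$ and $\alpha\in S_m(a)$, output *bounded*.

5. Otherwise choose $x=(a,y)\in C$ and $\alpha\in S_m(a)$ with $\alpha_y\ge\lambda^m/n$. Form the plan with states $(k,b,\alpha')$, $\alpha'\in S_k(b)$, with the transitions recorded in Step 3, and with source $(m,a,\alpha)$. From each state $(0,b,e_{y'})$, attach the trail of a shortest path in $C$ from $(b,y')$ to $x$. Merge the last states of these trails into a sink. Output $x$ and this plan.

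**Proposition 2.** If Algorithm 1 outputs *bounded*, then $Z_C(z)<\infty$. Otherwise it outputs a pump for $C$ at $\kappa z$. Its running time is polynomial in $N$, $(|\Sigma|/\nu)^n$, and the bit sizes of $z$ and $\nu$.

*Proof.* For row vectors $\mu\ge0$ define

$$F_0(a,\mu)=\sum_{y:(a,y)\in C}\mu_y,\qquad F_{k+1}(a,\mu)=\sum_{o\text{ possible at }a}\ \max_{b:\,a\xrightarrow{o}b}F_k(b,\mu M_{a,o,b}).\tag{5}$$

By induction, $F_k(a,\cdot)$ is subadditive and positively homogeneous. Also, in any plan, $F_k(a,e_y^{\mathsf T})$ bounds the weight of the strings from a point over $(a,y)$ that stay over $C$, contain exactly $k$ observable events, and have no unobservable suffix.

The maximum of a linear function over a sum of sets is the sum of the maxima. Each pass of Step 3 prunes at most $|\Sigma|$ times, and $(1-\theta)^{|\Sigma|}\ge\lambda$. So Lemma 5 gives, by induction on $k$,

$$\max_{\alpha\in S_k(a)}\mu\alpha\ \ge\ \frac{\lambda^k}{n}F_k(a,\mu).\tag{6}$$

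Suppose the output is *bounded*. By (6),
$$\Phi:=\max_{(a,y)\in C}F_m(a,e_y^{\mathsf T})<1 .$$
Moreover $F_m(a,e_y^{\mathsf T})=0$ for $(a,y)\notin C$. Subadditivity gives $F_m\le\Phi F_0$, and then (5) gives $F_{k+m}\le\Phi F_k$ for all $k$. Hence $\sum_kF_k(a,e_y^{\mathsf T})<\infty$. Unobservable suffixes contribute a bounded factor, so $Z_C(z)<\infty$.

Now suppose Step 5 is reached. Consider the strings $u$ from $(\text{source},y)$ that stay over $C$, end with their $m$th observable event, and arrive at a point of the form $((0,b,e_{y'}),y')$. By induction on the layers, their weight at $z$ is exactly $\alpha_y$. They form a prefix code. Extend each $u$ by the label of the chosen path from $(b,y')$ to $x$, and call the resulting prefix code $\Pi$.

We have $|u|\ge m$, and the extensions have length at most $N$. Also $\kappa\lambda\ge1+\nu/2$ and $1/(2|\Sigma|)\le\kappa z\le1$. Therefore

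$$\|\Pi\|_{\kappa z}\ \ge\ \kappa^m\alpha_y(\kappa z)^N\ \ge\ \frac{(1+\nu/2)^m}{n(2|\Sigma|)^N}\ \ge\ 2(2|\Sigma|)^\ell\ \ge\ 2(\kappa z)^{-\ell}.$$

Finally, $m=O(\ell\log|\Sigma|/\nu)$. Each pruned set has at most $(9|\Sigma|/\nu)^n$ vectors, and each set to be pruned has at most $N$ times the square of that number. If $\Delta$ is a common denominator of the matrices $M_{a,o,b}$, then $\Delta^k$ is one for all vectors in layer $k$. Bit lengths thus grow linearly with $k$, and the time bound follows. □

## IV. Supremal Entropy under Nonblocking Control

We now determine which components a nonblocking supervisor can exploit. A finite-state supervisor must sustain its growth while it completes the lookalike strings. A supervisor with infinite memory can also use longer and longer bursts of growth, provided it can keep starting new ones.

Let $\mathcal C_{\rm reg}$ be the family of maximal fair sets of $\mathcal P$.

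Next let $D$ be a maximal fair set of $\mathcal A$. A *side successor* of $D$ is a node $b$ for which there are edges $a\xrightarrow{o'}b$ and $a\xrightarrow{o}a'$ with $a,a'\in D$ and $o\ne o'$. Let $D^+$ be the set of nodes reachable in $\mathcal A$ from side successors of $D$, including these successors. Write $E(D)$ and $E(D^+)$ for the sets of points over $D$ and $D^+$.

Let $\mathcal C_{\max}$ consist of the strongly connected components of $E(D)$ and of $E(D^+)$, for all such $D$. Both families are computable in time polynomial in $N$ and $|\Sigma|$.

**Proposition 3.** Let $z$ be subcritical.

(i) If $Z_C(z)<\infty$ for all $C\in\mathcal C_{\rm reg}$, then $h_{\rm reg}\le-\log z$.

(ii) If $Z_C(z)<\infty$ for all $C\in\mathcal C_{\max}$, then $h_{\max}\le-\log z$.

*Proof.* By Lemma 1 and (3), it suffices to show that $\|L(V/\mathbf G)\|_z<\infty$ for the admissible supervisors $V$ concerned. Suppose the weight is infinite.

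(i) Let $V$ be finite-state. Pairing its state with the state estimate represents it by a finite plan, all of whose states we take to be reachable. As in (4), the point graph of this plan has a strongly connected component $H$ in which the strings executable from some point have infinite weight.

Since $z$ is subcritical, $H$ contains an observable edge. From each of its points there are therefore paths in $H$ with arbitrarily many observable edges. By Lemma 3, the image of $H$ in $\mathcal P$ is fair. It lies in some $C\in\mathcal C_{\rm reg}$, so $Z_C(z)=\infty$, a contradiction.

(ii) Regard $V$ as a plan on the tree of its observations. Call a state *heavy* if the strings executable from one of its points have infinite weight. The root is heavy. By subcriticality, every heavy state has a heavy child. Hence there is an infinite branch of heavy states.

Let $D_0$ be the set of nodes that occur infinitely often on this branch. Choose a state $t$ on the branch from which on only these nodes occur. Then $D_0$ is strongly connected, and it is fair by Lemma 3. So it lies in a maximal fair set $D$.

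A string executable from a point at $t$ first follows the branch, through points over $D$. If it leaves the branch, it does so by an observable event leading to a side successor of $D$, and then stays over $D^+$. The total weight of these strings is at most

$$Z_{E(D)}(z)\big(1+|\Sigma|\,Z_{E(D^+)}(z)\big),$$

which is finite by (4). This contradicts the heaviness of $t$. □

**Proposition 4.**

(i) From a pump at $z$ for some $C\in\mathcal C_{\rm reg}$, one can construct a finite-state admissible supervisor of entropy at least $-\log z$. The time needed is polynomial in $N$, $|\Sigma|$ and the size of the pump's plan.

(ii) If some $C\in\mathcal C_{\max}$ has pumps at $z_1,z_2,\dots$, then there is a single admissible supervisor of entropy at least $\sup_i(-\log z_i)$.

*Proof.* (i) Let $x=(a,y)$ be the point of the pump. By Lemma 4 there is a closed path in $C$ at $x$, with label $w$ of length at most $\ell$, whose trail releases all of $U_a$. Place this trail before the source of the pump, and identify the sink with the first state $r$ of the trail.

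Every cycle of the resulting finite plan passes through $r$. By (P), every point either escapes or reaches a point at $r$. The points at $r$ escape because they are released.

Prefix a trail from an initial node and apply Lemma 2. The supervisor obtained permits $s(w\Pi)^*$ for some string $s$. The set $w\Pi$ is a prefix code of weight at least $z^\ell\cdot2z^{-\ell}=2$. Hence $s(w\Pi)^*$ has infinite weight, and (3) applies.

(ii) Let $C$ arise from the fair set $D$. Fix $a_0\in D$ and, by Lemma 4, a closed trail $\pi$ in $D$ at $a_0$ that releases all of $U_{a_0}$. We build an infinite plan from a trail leading from an initial node to $a_0$, followed by stages $j=1,2,\dots$. Each stage uses one of the given pumps, and each pump is used in infinitely many stages.

Stage $j$ begins with a fresh copy of $\pi$ and continues as follows. The number $k_j\geq1$ is chosen below.

- If $C$ is a component of $E(D)$, follow a trail in $D$ to the node of the pump. Then take $k_j$ copies of the pump in series, and a trail in $D$ back to $a_0$.
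- If $C$ is a component of $E(D^+)$, choose a side successor $b$ from which the node of the pump is reachable, with witnessing edges $a\xrightarrow{o'}b$ and $a\xrightarrow{o}a'$. Follow a closed trail in $D$ at $a_0$ that uses the second edge. At the start of that edge attach a side branch. It consists of the first edge, a trail from $b$ to the node of the pump, and $k_j$ copies of the pump in series.

The next stage starts where the trail returns to $a_0$. Each stage is finite and acyclic. By (P), every point escapes or reaches the start of a later stage, where it is released. Thus Lemma 2 gives an admissible supervisor $V$, whatever the numbers $k_j$ are.

Suppose stage $j$ uses the pump at $z_i$, with code $\Pi$. Some string $s_j$ reaches the designated point at the source of its first copy, and $s_j$ depends only on the preceding part of the plan. Choose $k_j$ so that $z_i^{|s_j|}2^{k_j}\ge j$. Since $s_j\Pi^{k_j}\subseteq L(V/\mathbf G)$, we get $\|L(V/\mathbf G)\|_{z_i}\ge j$. For each $i$ this holds for infinitely many $j$, so the weight is infinite and (3) applies. □

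**Algorithm 2.** Input $\mathbf G$, $\mathbf K$, $\Sigma_u$, $\Sigma_o$ and a rational $\varepsilon\in(0,1)$.

1. Compute $W$. If it is empty, report that there is no solution. Otherwise compute $\mathcal C_{\rm reg}$ and $\mathcal C_{\max}$.

2. Set $\nu=1/\lceil2/\varepsilon\rceil$ and $\kappa=1+\nu$. Let $J$ be the least integer with $\kappa^J\ge|\Sigma|$.

3. For each of the two families, call $j\in\{1,\dots,J\}$ *large* if $z=\kappa^{-j}$ is not subcritical, or if Algorithm 1 at this $z$ outputs a pump for some member of the family. Let $j_{\rm reg}$ and $j_{\max}$ be the greatest large indices, or $0$ if there are none.

4. Output $j_{\rm reg}\log\kappa$ and $j_{\max}\log\kappa$, rounded to within $\varepsilon/2$. Also output a supervisor. If $j_{\rm reg}$ is witnessed by a pump, use Proposition 4(i). Otherwise use Lemma 2 on a one-state plan prefixed by a trail, choosing a node that violates subcriticality when $j_{\rm reg}>0$.

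We can now state the main result.

**Theorem 1.** Algorithm 2 decides whether a solution exists. Apart from reading its input, it runs in time $2^{O(|\Sigma|)}(|\Sigma|/\varepsilon)^{O(n)}$. If a solution exists, the following hold.

(i) The two numbers output are within $\varepsilon$ of $h_{\rm reg}$ and $h_{\max}$, respectively.

(ii) The supervisor $V$ output is finite-state and admissible, and $h(K_V)\ge h_{\rm reg}-\varepsilon$.

(iii) Some solution has entropy exactly $h_{\max}$.

(iv) If $K$ is prefix-closed, then $h_{\rm reg}=h_{\max}$.

*Proof.* We showed in Section III-A that a solution exists exactly when $W\ne\emptyset$. We have $J=O(\log|\Sigma|/\varepsilon)$ and $\kappa^{-J}\ge1/(2|\Sigma|)$, so all calls of Algorithm 1 are legitimate. The time bound follows from Proposition 2 and $N\le n2^{n+|\Sigma|}$.

(i), (ii) Let $h$ be either supremal entropy, and $j$ the corresponding index. If $j>0$, then $h\ge(j-1)\log\kappa$. This follows from the bound $h\ge h_{\rm uo}$ when $\kappa^{-j}$ is not subcritical, and from Propositions 2 and 4 otherwise. For $j=0$ it is trivial. In the regular case, the supervisor of Step 4 achieves this lower bound.

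If $j<J$, then $j+1$ is not large, and Propositions 2 and 3 give $h\le(j+1)\log\kappa$. If $j=J$, the same inequality follows from $h\le\log|\Sigma|$. Since $\log\kappa\le\varepsilon/2$, both statements follow.

(iii) If $h_{\max}=h_{\rm uo}$, a finite-state supervisor attains it. Otherwise choose rationals $z_i$ with
$$h_{\rm uo}<-\log z_i<h_{\max},\qquad -\log z_i\to h_{\max}.$$
They are subcritical. By Proposition 3(ii), for each $i$ some $C\in\mathcal C_{\max}$ has $Z_C(z_i)=\infty$. Passing to a subsequence, we may take the same $C$ for all $i$.

Choose rational $\kappa_i\in(1,2]$ with $\kappa_i\to1$ and $\kappa_iz_i\le1$. Proposition 2 gives pumps for $C$ at every $\kappa_iz_i$. Proposition 4(ii) then gives an admissible supervisor of entropy $h_{\max}$.

(iv) If $K=\overline K$, every point is marked, so every strongly connected set of points is fair. Thus each member of $\mathcal C_{\max}$ lies in a member of $\mathcal C_{\rm reg}$.

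Take any rational $z\ge1/(2|\Sigma|)$ with $-\log z>h_{\rm reg}$. It is subcritical. Choose a rational $\kappa\in(1,2]$ with $-\log(\kappa z)>h_{\rm reg}$. By Proposition 4(i), no member of $\mathcal C_{\rm reg}$ has a pump at $\kappa z$. By Proposition 2, $Z_C(z)$ is finite for all these members, and hence for all members of $\mathcal C_{\max}$. Proposition 3(ii) gives $h_{\max}\le-\log z$. Now let $-\log z$ decrease to $h_{\rm reg}$. □

The union of a chain of solutions is a solution. By Zorn's lemma, the solution in (iii) can therefore be chosen maximal under inclusion as well.

The entropy of an infinite regular language is the logarithm of the spectral radius of its trim deterministic generator. Thus (i) also measures, to any precision, how much entropy is lost by $K^\uparrow$ or by any other finite-state design.

## V. Examples

All the examples use one construction. A *counting system* has a finite state set, an initial state, at least two *actions*, and for each action a finite multiset of edges $p\xrightarrow{o}p'$ labeled by observations.

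It is turned into a plant as follows. At $p$, action $i$ is an unobservable controllable event $\sigma_i$ leading to a state $(p,i)$. The $j$th edge of action $i$ out of $p$, say $p\xrightarrow{o}p'$, becomes a path from $(p,i)$ to $p'$. This path consists of an unobservable event $\omega_j$ followed by the observable event $o$, both uncontrollable. In addition, at $(p,i)$ each $\sigma_{i'}$ with $i'\ne i$ leads to a terminal *illegal* state.

Unless stated otherwise, all states are marked and $K$ consists of the strings that avoid the illegal state. A supervisor is then admissible exactly when it enables at most one action after each observation that can occur. Each *round* $\sigma_i\omega_jo$ has length three. The closed-loop strings made of whole rounds correspond to the paths of the counting system under the chosen actions.

### A. Memory needed for near-optimal control

**Theorem 2.** For each $d\ge2$ there are a plant and a prefix-closed specification, over an alphabet independent of $d$ and with $n=O(d)$, and a constant $c_d>0$ with the following property. Every admissible supervisor with $M$ states has entropy at most $h_{\max}-c_dM^{-8/d}$.

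Consequently, no regular solution attains $h_{\max}$ in these instances, and coming within $\varepsilon$ of it requires $(c_d/\varepsilon)^{d/8}$ states. The exponent $O(n)$ of $1/\varepsilon$ in Theorem 1 is therefore optimal, up to a constant factor, for algorithms that output the supervisor as an automaton.

*Proof.* The plant reveals $d$ binary numbers, then an index, then one more number. The supervisor gains by knowing whether the indexed number exceeds the last one.

There are two actions, and the observations are $0,1,\#,\diamond$. The initial state is $\mathsf p$. In the list below, $b$ ranges over $\{0,1\}$, and an edge labeled by a word denotes a path through fresh states. All edges belong to both actions, except as stated in item 4.

1. $\mathsf p\xrightarrow{b}\mathsf p$ and $\mathsf p\xrightarrow{1}\mathsf c_0$; $\ \mathsf c_i\xrightarrow{b}\mathsf c_{i+1}$ for $0\le i<d-1$; two copies of $\mathsf c_{d-1}\xrightarrow{b}\mathsf c_0$.
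2. $\mathsf p\xrightarrow{\#}\mathsf p'\xrightarrow{\diamond}\mathsf p'\xrightarrow{\#}\mathsf g$; $\ \mathsf c_i\xrightarrow{\#}\mathsf c_i'$ for $0\le i<d$; $\ \mathsf c'_i\xrightarrow{\diamond}\mathsf c'_{i-1}$ for $0<i<d$; $\ \mathsf c_0'\xrightarrow{\#}\mathsf f$.
3. $\mathsf f\xrightarrow{bbb}\mathsf f$, $\ \mathsf g\xrightarrow{bbb}\mathsf g$, $\ \mathsf g\xrightarrow{111}\mathsf k$, and two copies of $\mathsf k\xrightarrow{bbb}\mathsf k$.
4. $\mathsf f\xrightarrow{\#}\mathsf f'\xrightarrow{\#^d}\mathsf p$ and $\mathsf k\xrightarrow{\#}\mathsf k'\xrightarrow{\#^d}\mathsf p$. The edge out of $\mathsf f'$ belongs only to action 1, and the edge out of $\mathsf k'$ only to action 2.

Out-degrees are bounded, so the alphabet is fixed and $n=O(d)$.

Observations parse uniquely into *cycle words*
$$u\,\#\,\diamond^j\,\#\,\hat v\,\#^{d+1},$$
followed by an unfinished cycle word. Here $u,v\in\{0,1\}^*$, $j\ge0$, and $\hat v$ repeats each bit of $v$ three times. All paths that complete a cycle word end at $\mathsf p$.

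Let $X_j(u)$ be the number of paths from $\mathsf p$ to $\mathsf c_j$ labeled $u$, with $X_j(u)=0$ for $j\ge d$. A symbol $1$ of $u$ that is followed by $t$ further symbols contributes $2^{\lfloor t/d\rfloor}$ to $X_{t\bmod d}(u)$. Hence $1+X_j(u)\le2^{|u|/d+1}$. On words of length $dk$, the map $u\mapsto(X_0(u),\dots,X_{d-1}(u))$ is a bijection onto $\{0,\dots,2^k-1\}^d$.

Let ${\rm val}(v)$ be the binary value of $v$. The action chosen after the third $\#$ lets at most $X_j(u)$ paths complete the cycle if it is action 1, and at most ${\rm val}(v)$ paths if it is action 2. These counts are achieved if some action is enabled in every round. With weight $w=z^3$ per round, the best total weight of one cycle is therefore

$$F(w)=\sum_{u,j,v}w^{|u|+j+3|v|+d+3}\max\{X_j(u),{\rm val}(v)\}.$$

Put $w_0=2^{-1-1/d}$ and $w_1=2^{-1-2/d}$. The maximum in the sum is at most $2^{|u|/d+1+|v|}$. For $w<w_0$, summing geometric series gives

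$$F(w)\le\frac{8w^{d+3}}{1-w/w_0}<\frac{2^{-d}}{1-w/w_0}.$$

Similarly, unfinished cycles have bounded total weight at each $w<w_0$. Since $1-2^{-1/d}\ge1/(2d)$, we get $F(w_1)<2d\,2^{-d}\le1$.

On the other hand, each of the $2^{dk}$ words $u$ of length $dk+1$ that begin with $1$ has $X_0(u)\ge2^k$. So $F(w)\to\infty$ as $w\uparrow w_0$. Hence $F(w_*)=1$ for some $w_*\in(w_1,w_0)$. The supervisor that always selects the larger count has infinite weight at $w_*$, so

$$h_{\max}\ge-\tfrac13\log w_*.\tag{7}$$

Now take an admissible supervisor with $M$ states, in any state at the start of a cycle. Let $k$ be least with $2^{d(k-1)}\ge2M$, so that $2^k<4(2M)^{1/d}$. There are $2^{d(k-1)}$ words $u$ of length $dk$ for which all $X_j(u)$ are even. Among them we find at least $2^{d(k-1)-2}$ disjoint pairs $\{u,u'\}$ whose two members lead the supervisor to the same state.

For each pair, after exchanging $u$ and $u'$ if necessary, there are $j<d$ and a word $v$ of length $k$ with
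$$X_j(u)<{\rm val}(v)<X_j(u').$$
The supervisor acts identically on the two corresponding cycle words from the end of $u$ and $u'$ onward. On one of them it therefore falls short of the maximum by at least one path.

For $w_*\le w<w_0$, the weight of a cycle is thus at most $F(w)-\Delta$, where

$$\Delta=2^{d(k-1)-2}\,w_1^{\,dk+3k+2d+2}\ \ge\ c\,2^{-8k}\ \ge\ c'M^{-8/d}.$$

Here we used $(2w_1)^{d}=1/4$ and $w_1\ge1/4$. The positive constants $c,c',c''$ in this proof depend only on $d$.

The power series $F$ is Lipschitz near $w_*$. So for a sufficiently small $c''$, the value $w=w_*(1+c''M^{-8/d})$ satisfies $w<w_0$ and $F(w)-\Delta<1$. Summing over the number of completed cycles shows that the closed-loop language has finite weight at this $w$. By (3), its entropy is at most $-\frac13\log w$. Comparing with (7) proves the theorem. □

### B. Optimality of relative observability is undecidable

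**Theorem 3.** Given a plant and a prefix-closed regular specification, with the alphabet part of the input, it is undecidable whether $h(K^\uparrow)=h_{\max}$. This holds even under the promise that $K^\uparrow\neq\emptyset$.

*Proof.* The joint spectral radius of square matrices $A_1,\dots,A_r$ is
$$\hat\rho=\lim_k\max\|A_{i_1}\cdots A_{i_k}\|^{1/k}.$$
We use two published facts. For nonnegative rational matrices, it is undecidable whether $\hat\rho\le1$ [17]. If $\hat\rho>1$, then some finite product of the matrices has spectral radius greater than $1$ [22].

Assume $r\ge2$, and let $d$ be a common denominator of all entries. Take a counting system with one observation, whose states are the matrix indices and a new initial state. Action $i$ has one edge from the initial state to each index, and $(d^3A_i)_{pp'}$ edges from $p$ to $p'$.

At the initial plant state add a legal, observable, controllable event $g$. It leads to a marked state with self-loops on a set $\Lambda$ of $d$ new observable uncontrollable events.

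The strings $\epsilon$ and $\sigma_{i'}$ are lookalikes in $\overline K$, and $\sigma_{i'}\sigma_i$ is illegal for $i'\ne i$. So no relatively observable sublanguage has a string beginning with $\sigma_i$. The language $g\Lambda^*$ is controllable and relatively observable. Hence $h(K^\uparrow)=\log d$.

After the first round, actions $i_1,\dots,i_k$ produce
$$d^{3k}\,\mathbf 1^{\mathsf T}A_{i_1}\cdots A_{i_k}\mathbf 1$$
strings of length $3k+3$. If $\hat\rho\le1$, every supervisor thus has entropy at most $\log d$. If $\hat\rho>1$, a periodic choice of actions gives entropy greater than $\log d$. So $h(K^\uparrow)=h_{\max}$ exactly when $\hat\rho\le1$. □

### C. The two supremal entropies can differ

Consider a counting system with one observation and states $p_0,p_1,p_2$, of which $p_0$ is initial. Both actions have a self-loop at $p_0$ and at $p_2$. In addition, action 1 has an edge $p_0\to p_1$ and two self-loops at $p_1$, while action 2 has an edge $p_1\to p_2$. Mark only $p_0$, $p_2$ and the illegal state, and let $K$ consist of the strings ending at $p_0$ or $p_2$.

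A safe supervisor is a finite or infinite sequence of actions. It is nonblocking exactly when every action 1 is eventually followed by action 2.

A finite-state supervisor gives a finite or ultimately periodic sequence. If it is nonblocking, its runs of action 1 have bounded length, and the number of strings grows polynomially. Thus $h_{\rm reg}=0$.

A run of action 1 of length $k$ produces at least $2^{k-1}$ strings. Using runs that are each much longer than the whole preceding history gives $h_{\max}\ge\frac13\log2$. Hence Theorem 1(iv) does not extend to all regular specifications.

## VI. Conclusions

Although a regular specification need not have a supremal controllable and observable sublanguage, it has one of largest entropy whenever it has a nonempty one at all. We have shown how to compute this entropy to any precision, and how to synthesize a finite-state nonblocking supervisor that is nearly optimal among all finite-state supervisors. For fixed alphabet and precision this takes singly exponential time. The exponent of the precision is optimal up to a constant factor, and exact optimality of the supremal relatively observable sublanguage is undecidable.

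Entropy is a coarse criterion. It does not distinguish languages of subexponential growth, and it is determined by the fastest-growing part of the behavior. In particular, the language we synthesize need not contain $K^\uparrow$. Finer counting criteria, and the corresponding questions for decentralized and timed systems, remain to be studied.

## References

[1] W. M. Wonham and K. Cai, *Supervisory Control of Discrete-Event Systems*. Springer, 2019.

[2] F. Lin and W. M. Wonham, "On observability of discrete-event systems," *Inform. Sci.*, vol. 44, pp. 173–198, 1988.

[3] R. Cieslak, C. Desclaux, A. S. Fawaz, and P. Varaiya, "Supervisory control of discrete-event processes with partial observations," *IEEE Trans. Autom. Control*, vol. 33, pp. 249–260, 1988.

[4] S. Takai and T. Ushio, "Effective computation of an $L_m(G)$-closed, controllable, and observable sublanguage arising in supervisory control," *Syst. Control Lett.*, vol. 49, 2003.

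[5] K. Cai, R. Zhang, and W. M. Wonham, "Relative observability of discrete-event systems and its supremal sublanguages," *IEEE Trans. Autom. Control*, vol. 60, 2015; arXiv:1306.2422.

[6] K. Cai, R. Zhang, and W. M. Wonham, "Characterizations and effective computation of supremal relatively observable sublanguages," arXiv:1609.02251.

[7] M. V. S. Alves, L. K. Carvalho, and J. C. Basilio, "New algorithms for verification of relative observability and computation of supremal relatively observable sublanguage," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] X. Yin and S. Lafortune, "Synthesis of maximally permissive supervisors for partially-observed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[9] K. Cai, R. Zhang, and W. M. Wonham, "Relative coobservability in decentralized supervisory control of discrete-event systems," arXiv:1604.03267.

[10] N. Chomsky and G. A. Miller, "Finite state languages," *Inform. Control*, vol. 1, pp. 91–112, 1958.

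[11] H. Marchand, O. Boivineau, and S. Lafortune, "Optimal control of discrete event systems under partial observation," in *Proc. IEEE Conf. Decision and Control*, 2001.

[12] X. Wang and A. Ray, "A language measure for performance evaluation of discrete-event supervisory control systems," *Appl. Math. Modelling*, vol. 28, pp. 817–833, 2004.

[13] I. Chattopadhyay and A. Ray, "Optimal control of infinite horizon partially observable decision processes modeled as generators of probabilistic regular languages," arXiv:0907.2738.

[14] E. Asarin, J. Cervelle, A. Degorre, C. Dima, F. Horn, and V. Kozyakin, "Entropy games and matrix multiplication games," in *Proc. STACS*, 2016; arXiv:1506.04885.

[15] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[16] V. Yu. Protasov, "The joint spectral radius and invariant sets of linear operators," *Fundam. Prikl. Mat.*, vol. 2, 1996.

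[17] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, pp. 135–140, 2000.

[18] M. Akian, S. Gaubert, and L. Marchesini, "The competitive spectral radius of families of nonexpansive mappings," arXiv:2410.21097.

[19] L. de Alfaro, *Formal Verification of Probabilistic Systems*. Ph.D. dissertation, Stanford University, 1997.

[20] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Oper. Res.*, vol. 21, pp. 1071–1088, 1973.

[21] A. Cassandra, M. L. Littman, and N. L. Zhang, "Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes," in *Proc. UAI*, 1997.

[22] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, pp. 21–27, 1992.
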